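\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Vanishing Relative Distance\\
for Uniformly Random CSS LDPC Codes\\
Built from Full Arrays of Permutation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random sparse parity checks give good classical codes, but the checks of a CSS code must also commute.
Consider two full $J\times L$ arrays of $P\times P$ permutation matrices, drawn uniformly from all commuting pairs, and let $n=LP$.
Kasai proved that, for fixed $J\ge3$ and fixed even $L>2J$, the relative distance of the resulting code tends to zero in probability, and indeed that the distance is two with high probability.
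We give a short elementary proof.
A parity argument shows that one repeated column already forces distance two.
We then count the pairs in which one matrix has distinct columns by choosing that matrix after a single block row of its partner and before the remaining block rows.
The proof applies to every fixed $J\ge2$ and fixed even $L\ge4$, and bounds the probability of any distance other than two by $C^n n^{-(J-1)n/4}$, where $C$ depends only on $J$ and $L$.
\end{abstract}

\section{Introduction: why a uniformly sampled CSS code has small distance}
A random regular low-density parity-check (LDPC) code with fixed degrees and column weight at least three typically has distance proportional to its length~\cite{Gallager}.
A Calderbank--Shor--Steane (CSS) code needs two check matrices with $H_XH_Z^{\mathsf T}=0$~\cite{CS,Steane}.
Sparse pairs with positive rate and linear distance exist~\cite{PK,LZ}, so one may ask whether a typical sparse pair is equally good.
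Kasai~\cite[Theorem~4.1]{Kasai} showed that it is not, when both matrices are full $J\times L$ arrays of permutation matrices with fixed $J\ge3$ and fixed even $L>2J$.
Under the uniform law on commuting pairs, the relative distance tends to zero in probability.
His proof determines the multiplicities of almost all columns through a detailed enumeration of short linear dependencies.
Can the distance be found without this structural analysis?

Theorem~\ref{thm:main} shows that it can.
For fixed $J\ge2$ and fixed even $L\ge4$, both CSS distances equal two except with probability at most $C^n n^{-(J-1)n/4}$, where $n$ is the block length and $C=C(J,L)$.
This contains Kasai's theorem and needs no assumption on the design rate.

Counting arguments for sparse commuting checks go back to MacKay, Mitchison, and McFadden, who made an approximate count of sparse self-orthogonal matrices~\cite[extended version, Sec.~4.3]{MMM}.
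Santini~\cite{Santini} gives an algorithm for sampling such matrices and leaves the uniformity of its output open.
The sampling law matters, since a structured random ensemble of quantum LDPC codes approaches the Gilbert--Varshamov bound~\cite{MSTW}.
Our result concerns only the uniform law on full permutation arrays.

The closest earlier argument is the shorter of the two proofs in~\cite{Kasai}, which ends in Appendix~B there and already gives distance two.
It chooses all of $H_Z$ and then all of $H_X$.
To make this count small enough, it enumerates the sets of columns lying in minimal dependencies of sizes four through $2J$, and balances that enumeration against two classes of unrepeated columns and against columns of higher multiplicity~\cite[Lemmas~A.3--A.6]{Kasai}.
The outcome is $n/2-o(n)$ disjoint pairs of equal columns, too many for all of them to be stabilizers.

Two changes remove these steps.
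First, a pair of equal columns is \emph{never} a stabilizer, because a stabilizer has the same parity in every block column.
So it suffices to find one such pair.
Second, we choose one block row of $H_X$, then $H_Z$, and then the rest of $H_X$.
After the first stage, every row is a short codeword of a matrix already chosen, and one crude bound on the number of such codewords completes the count.

We retain several ideas from~\cite{Kasai}: the role of equal columns, the even weight of kernel vectors, and the comparison with an explicit family of commuting pairs (Lemma~A.2 there).
Counting a row through its connected zero-sum pieces also appears there, in the second part of Lemma~A.4.
Such cluster decompositions were used earlier by Kovalev and Pryadko~\cite{KP} and by Kovalev, Dumer, and Pryadko~\cite{KDP}.
Taking parities of block columns is the usual projection of a lift onto its base matrix.
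For circulant blocks it amounts to setting $x=1$ in the polynomial check matrix, as in~\cite{OK}.
Everything we need from these sources is proved below.

Section~\ref{sec:model} sets up the model and proves the parity lemma.
Section~\ref{sec:count} contains the counts, and Section~\ref{sec:main} divides them to obtain the theorem.
Appendix~\ref{app:weights}, which the theorem does not use, recovers the weight-distribution bound of~\cite{Kasai} from the same count.

\section{The ensemble, CSS distance, and block parity}
\label{sec:model}
This section reduces the distance question to the existence of two equal columns.

\subsection{The uniform ensemble and its distances}
Throughout, $J\ge2$ and even $L\ge4$ are fixed, $P$ is a positive integer, and $n=LP$.
Vectors and matrices have entries in $\mathbb F_2$.
Let $\mathcal B_P(j,\ell)$ denote the set of $j\times\ell$ arrays whose blocks are arbitrary $P\times P$ permutation matrices.
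As in~\cite{Kasai}, probabilities refer to the uniform law $U_n$ on
\[
 \mathcal G_P(J,L)=\{(H_X,H_Z)\in\mathcal B_P(J,L)^2:H_XH_Z^{\mathsf T}=0\}.
\]
In such a pair, each row of either matrix is a weight-$L$ vector in the kernel of the other.

Let $S_X$ and $S_Z$ be the row spaces of $H_X$ and $H_Z$, whose elements are the stabilizers.
With $\operatorname{wt}$ denoting Hamming weight, the distances are
\[
 d_X=\min_{v\in\ker H_Z\setminus S_X}\operatorname{wt}(v),\qquad
 d_Z=\min_{v\in\ker H_X\setminus S_Z}\operatorname{wt}(v),\qquad
 d_n=\min(d_X,d_Z).
\]
A minimum over the empty set is $\infty$.

\subsection{Equal columns and logical operators}
\begin{lemma}[One repeated column forces distance two]
\label{lem:parity}
\leavevmode
\begin{enumerate}
\item[(a)] If $H\in\mathcal B_P(j,L)$ with $j\ge1$, then every vector in $\ker H$ has even weight.
\item[(b)] If $(H_X,H_Z)\in\mathcal G_P(J,L)$ and $d_X\ne2$, then every nonzero vector in $\ker H_Z$ has weight at least four.
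\end{enumerate}
\end{lemma}
\begin{proof}
The $P$ rows of a block row add up to the all-ones vector, which proves~(a).

For~(b), suppose that $v\in\ker H_Z$ has weight two, so that it marks two equal columns of $H_Z$.
These lie in different block columns, because a permutation matrix has distinct columns.
Hence $v$ has odd weight in two block columns and weight zero in the other $L-2>0$.
Each row of $H_X$ has weight one in every block column, so a sum of $r$ rows has weight congruent to $r$ modulo two in every block column.
Therefore $v\notin S_X$, and (a) gives $d_X=2$, a contradiction.
Weights one and three are excluded by~(a).
\end{proof}

\section{Lower and upper bounds on the number of commuting pairs}
\label{sec:count}
Up to factors exponential in $n$, we show that there are at least $n^{(J+1/2)n}$ commuting pairs, of which at most $n^{3(J+1)n/4}$ have $d_X\ne2$.

\subsection{A lower bound for the whole ensemble}
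The first lemma uses Kasai's family~\cite[Lemma~A.2]{Kasai}.

\begin{lemma}[Many pairs commute]
\label{lem:lower}
For every $P$,
\[
 |\mathcal G_P(J,L)|\ge(P!)^{JL+L/2}\ge\Bigl(\frac{n}{eL}\Bigr)^{(J+1/2)n}.
\]
\end{lemma}
\begin{proof}
Take $A,B\in\mathcal B_P(J,L/2)$ and a block-diagonal matrix $Q$ with $L/2$ permutation blocks of size $P$.
Then $H_X=(A\mid AQ)$ and $H_Z=(B\mid BQ)$ belong to $\mathcal B_P(J,L)$, and
\[
 H_XH_Z^{\mathsf T}=AB^{\mathsf T}+AQQ^{\mathsf T}B^{\mathsf T}=0.
\]
The pair determines $A$ and $B$, and then $Q$, because the blocks of $A$ are invertible.
We chose $JL+L/2$ permutation matrices freely, and $P!\ge(P/e)^P$.
\end{proof}

\subsection{The number of choices for one row}
Let $H\in\mathcal B_P(j,L)$ with $1\le j\le J$.
Call two distinct column positions \emph{adjacent} if some row of $H$ has a one in both.
Each position has fewer than $JL$ neighbors.
The \emph{clusters} of a vector are the connected components of the subgraph induced by its support.
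Put $K=(2JL^2)^L$.

\begin{lemma}[Counting kernel vectors by their clusters]
\label{lem:row}
For such a matrix $H$, the following hold.
\begin{enumerate}
\item[(a)] Each cluster of a vector in $\ker H$ is the support of a vector in $\ker H$.
\item[(b)] For real $c\ge0$, at most $Kn^c$ vectors of weight $L$ have at most $c$ clusters.
\item[(c)] If every nonzero vector in $\ker H$ has weight at least $t\ge1$, then $\ker H$ contains at most $Kn^{L/t}$ vectors of weight $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
A row of $H$ meets the support of a kernel vector in an even number of positions.
These positions are pairwise adjacent, so they lie in a single cluster.
Thus the row meets every cluster evenly, which proves~(a).

For~(b), list the support one cluster at a time, so that each position either starts a cluster or is adjacent to an earlier position.
There are at most $2^L$ ways to specify which places in the list start a cluster.
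Each of these at most $c$ places can be filled in at most $n$ ways, and each other place in at most $L\cdot JL$ ways.
This gives at most $2^L(JL^2)^Ln^c=Kn^c$ lists.

In~(c), every cluster has size at least $t$ by~(a), so (b) applies with $c=L/t$.
\end{proof}

\subsection{An upper bound for the exceptional pairs}
\begin{lemma}[Counting a matrix pair in three stages]
\label{lem:upper}
At most $K^{2JP}n^{3(J+1)n/4}$ pairs in $\mathcal G_P(J,L)$ have $d_X\ne2$.
\end{lemma}
\begin{proof}
Choose the rows of such a pair in the following order.
\begin{enumerate}
\item \emph{The first block row $R$ of $H_X$.}
There are $(P!)^L\le n^n$ choices.
\item \emph{All $JP$ rows of $H_Z$.}
Each is a weight-$L$ vector in $\ker R$.
By Lemma~\ref{lem:parity}(a), we may apply Lemma~\ref{lem:row}(c) to $R$ with $t=2$.
Each row has at most $Kn^{L/2}$ choices.
\item \emph{The other $(J-1)P$ rows of $H_X$.}
Each is a weight-$L$ vector in $\ker H_Z$.
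By Lemma~\ref{lem:parity}(b), we need only consider matrices $H_Z$ to which Lemma~\ref{lem:row}(c) applies with $t=4$.
Each row has at most $Kn^{L/4}$ choices.
\end{enumerate}
Since $LP=n$, the number of pairs is at most
\[
 n^n\,(Kn^{L/2})^{JP}\,(Kn^{L/4})^{(J-1)P}
 =K^{(2J-1)P}\,n^{3(J+1)n/4}.\qedhere
\]
\end{proof}

\section{Main theorem: distance two and vanishing relative distance}
\label{sec:main}
It remains to divide the upper bound by the lower bound.

\begin{theorem}[The typical distance in the uniform ensemble]
\label{thm:main}
Let $J\ge2$ be an integer and $L\ge4$ an even integer.
There is a constant $C=C(J,L)$ such that, for every $P$ and $n=LP$, a uniformly random pair in $\mathcal G_P(J,L)$ satisfies
\begin{equation}
 \Pr_{U_n}\{d_X\ne2\text{ or }d_Z\ne2\}\le C^n\,n^{-(J-1)n/4}.
 \label{eq:main}
\end{equation}
In particular, for every fixed $\delta>0$, we have $\Pr_{U_n}\{d_n\ge\delta n\}\to0$ as $P\to\infty$ with $J,L$ fixed.
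\end{theorem}
\begin{proof}
Because $(J+\frac12)-\frac34(J+1)=\frac14(J-1)$, Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
\[
 \Pr_{U_n}\{d_X\ne2\}\le K^{2JP}(eL)^{(J+1/2)n}\,n^{-(J-1)n/4}.
\]
Swapping $H_X$ and $H_Z$ preserves $U_n$, so $d_Z$ obeys the same bound.
Adding the two bounds proves~\eqref{eq:main} with $C=2K^{2J}(eL)^{J+1/2}$.
The right side of~\eqref{eq:main} tends to zero because $J\ge2$.
Once $n>2/\delta$, the event $d_n\ge\delta n$ is contained in the event on the left side.
\end{proof}

The case $J\ge3$ and $L>2J$ is Theorem~4.1 of~\cite{Kasai}.
The order of the choices is what keeps the proof short.
Choosing $H_Z$ freely and then applying Lemma~\ref{lem:row} to all rows of $H_X$ would give the exponent $5Jn/4$, which is too large.
Choosing one block row of $H_X$ first raises the exponent for that block row from $n/4$ to $n$, but lowers the exponent for $H_Z$ from $Jn$ to $Jn/2$.

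\appendix
\section{The logical weight distribution from the same count}
\label{app:weights}
Kasai also bounds the number of logical representatives at even weights~\cite[Lemmas~3.1 and~3.2]{Kasai}.
That bound needs many disjoint pairs of equal columns, and a small change in the third stage supplies them.
We neither need nor reprove his finer statement that almost all columns occur \emph{exactly} twice.
Let $q(H)$ be the largest number of disjoint pairs of equal columns in $H$.

\begin{lemma}[Almost all columns can be paired]
\label{lem:pairs}
For $J\ge2$, even $L\ge4$, and $0<\lambda<1/2$, with $C$ as in the proof of Theorem~\ref{thm:main},
\[
 \Pr_{U_n}\{q(H_Z)\le\lambda n\}\le(L^JC)^n\,n^{-(J-1)(1-2\lambda)n/4}.
\]
\end{lemma}
\begin{proof}
Keep the first two stages of Lemma~\ref{lem:upper}, and fix $H_Z$ with $q(H_Z)\le\lambda n$.
Consider one of the remaining block rows of $H_X$, and let $c_i$ be the number of clusters of its $i$th row with respect to $H_Z$.
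The clusters of these $P$ rows together partition the $n$ positions.
They have even sizes by Lemmas~\ref{lem:row}(a) and~\ref{lem:parity}(a).
Those of size two are disjoint pairs of equal columns, so their number $s$ is at most $\lambda n$.
Hence
\[
 c_1+\dots+c_P\le s+\frac{n-2s}{4}\le\frac{(1+2\lambda)n}{4}.
\]
There are at most $L^P$ sequences $(c_i)$, so Lemma~\ref{lem:row}(b) leaves at most $(LK)^Pn^{(1+2\lambda)n/4}$ choices for the block row.
The bound of Lemma~\ref{lem:upper} is thus multiplied by at most $(L^Pn^{\lambda n/2})^{J-1}$.
Dividing by the bound of Lemma~\ref{lem:lower} gives the claim.
\end{proof}

The last step is Kasai's exchange argument~\cite[Lemma~A.1]{Kasai}.

\begin{lemma}[Many logical representatives at even weights]
\label{lem:weights}
Fix $J\ge2$, even $L>2J$, and $J/L<\lambda<1/2$, and put $q=\lfloor\lambda n\rfloor$.
With probability tending to one, each of $\ker H_Z\setminus S_X$ and $\ker H_X\setminus S_Z$ contains at least $\binom{q-2}{r-1}$ vectors of weight $2r$, for all $1\le r<q$.
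\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pairs}, with probability tending to one $\ker H_Z$ contains weight-two vectors $b_1,\dots,b_q$ with disjoint supports.
The vectors $b_1+b_i$ with $2\le i\le q$ are linearly independent, and $q-1>JP\ge\dim S_X$ for large $P$.
After renumbering, we may therefore assume that $b_1+b_2\notin S_X$.
For every $T\subseteq\{3,\dots,q\}$ of size $r-1$, at least one of $b_1+\sum_{i\in T}b_i$ and $b_2+\sum_{i\in T}b_i$ then lies outside $S_X$.
This kernel vector has weight $2r$ and determines $T$.
Symmetry and a union bound give both assertions together.
\end{proof}

This is the coefficient bound of~\cite[Lemma~3.1]{Kasai}.
For fixed $0<\alpha<1$, take $\lambda>\alpha/2$ and $r=\lfloor\alpha n/2\rfloor$.
By Stirling's formula, $n^{-1}\log_2\binom{q-2}{r-1}\to\lambda h_2(\alpha/(2\lambda))$, where $h_2$ is the binary entropy function.
Letting $\lambda$ approach $1/2$ recovers the lower bound $h_2(\alpha)/2$ on the weight-distribution exponent.

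\begin{thebibliography}{99}
\bibitem{Gallager}
R.~G. Gallager, ``Low-density parity-check codes,''
\emph{IRE Trans. Inf. Theory} \textbf{8} (1962), 21--28.

\bibitem{CS}
A.~R. Calderbank and P.~W. Shor, ``Good quantum error-correcting codes exist,''
\emph{Phys. Rev. A} \textbf{54} (1996), 1098--1105.

\bibitem{Steane}
A.~M. Steane, ``Multiple-particle interference and quantum error correction,''
\emph{Proc. R. Soc. Lond. A} \textbf{452} (1996), 2551--2577.

\bibitem{PK}
P.~Panteleev and G.~Kalachev, ``Asymptotically good quantum and locally testable classical LDPC codes,''
in \emph{Proc. 54th ACM Symposium on Theory of Computing}, 2022.

\bibitem{LZ}
A.~Leverrier and G.~Z\'emor, ``Quantum Tanner codes,''
in \emph{Proc. 63rd IEEE Symposium on Foundations of Computer Science}, 2022.

\bibitem{Kasai}
K.~Kasai, ``Vanishing relative distance of uniformly random CSS LDPC codes built from permutation matrices,''
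arXiv:2611.21389, 2026.

\bibitem{MMM}
D.~J.~C. MacKay, G.~Mitchison, and P.~L. McFadden, ``Sparse-graph codes for quantum error correction,''
\emph{IEEE Trans. Inf. Theory} \textbf{50} (2004), 2315--2330.
Extended version: arXiv:quant-ph/0304161.

\bibitem{Santini}
P.~Santini, ``An efficient algorithm to sample quantum low-density parity-check codes,''
arXiv:2601.08387, 2026.

\bibitem{MSTW}
T.~Mittal, S.~Srivastava, M.~Tulsiani, and M.~Wootters, ``Random quantum LDPC codes approaching the Gilbert--Varshamov bound,''
arXiv:2610.02648, 2026.

\bibitem{KP}
A.~A. Kovalev and L.~P. Pryadko, ``Fault tolerance of quantum low-density parity check codes with sublinear distance scaling,''
\emph{Phys. Rev. A} \textbf{87} (2013), 020304.

\bibitem{KDP}
A.~A. Kovalev, I.~Dumer, and L.~P. Pryadko, ``Linked-cluster technique for finding the distance of a quantum LDPC code,''
arXiv:1302.1845, 2013.

\bibitem{OK}
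K.~Okada and K.~Kasai, ``Pair-partition constructions for CPM-based quantum LDPC codes,''
arXiv:2607.14091, 2026.
\end{thebibliography}
\end{document}
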